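# Model Predictive Control of Nonholonomic Systems: A Direct Proof of Local Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krendelsberger et al. recently showed that model predictive control (MPC) without terminal conditions locally stabilizes a setpoint of a nonholonomic system if the horizon is long enough and the stage cost is built from privileged coordinates and nonholonomic weights. Their proof relies on nilpotent approximations and on the MPC theory of homogeneous systems. We give a short, self-contained proof that uses neither. A determinant identity and the inverse function theorem produce a maneuver that steers the original system exactly to the setpoint, at a cost of at most a constant times the initial stage cost. Stability follows from two elementary estimates. The proof covers every positive cost exponent and all smooth kinematics satisfying the Lie algebra rank condition at the setpoint, with or without a fully actuated dynamic extension. Analyticity and regularity of the setpoint are not needed. As in the original result, the stage cost is positive definite, the input set is a compact neighborhood of the origin, and the optimal control problems are assumed solvable. We also show that nearly optimal solutions suffice.

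**Keywords:** Model Predictive Control, Nonholonomic System, Cost Controllability, Privileged Coordinates

## 1 Introduction

A wheeled vehicle can reach positions to its side although it cannot move sideways. Linearization loses this property, which makes setpoint control of nonholonomic systems difficult. In MPC without terminal conditions, the difficulty lies in the choice of the stage cost, since quadratic costs may fail for every prediction horizon [2].

For the differential-drive robot, Worthmann et al. [3] proved stability with a non-quadratic cost by estimating the cost of explicit maneuvers. Coron, Grüne, and Worthmann [4] then treated general systems with a null controllable homogeneous approximation, and Rosenfelder et al. [5] applied that theory to nonholonomic vehicles. Most recently, Krendelsberger et al. [1, Theorems 1 and 2] showed that privileged coordinates and nonholonomic weights alone determine a stabilizing stage cost, both for kinematic systems and for their dynamic extensions.

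The cost in [1] is easy to write down, but its justification is long. For each system class, an approximation is constructed, its homogeneity is verified, its residual is bounded using analyticity, and its controllability is deduced from the literature. Stability then follows from [4], which in turn rests on homogeneous control Lyapunov functions [6] and on the stability theorem of [7].

This paper proves both theorems of [1] directly. We show that every nearby state can be steered to the setpoint along a fixed number of short arcs, so that no approximating system is needed. The dynamic extension takes one additional arc. Beyond the smoothness of flows, we use only Taylor's formula and the inverse function theorem.

Several ingredients are borrowed. Bounding the value function by a maneuver follows [3]. The passage from this bound to stability is a condensed form of known arguments [7, 8], localized to a sublevel set as in [9]. Our Lemmas 3 and 5 form a version of the classical ball–box theorem [10, 11, 12], which [1] quotes to interpret its cost but does not use to prove stability. We prove these lemmas in full. To do so, we use commutators of flows [10, 13] with unequal times, cf. [14, 15], and we apply the inverse function theorem uniformly in a scaling parameter, as in [16, Ch. 10]. There, invertibility of the limiting Jacobian comes from the nilpotent approximation. Here, it comes from the fact that similar matrices have the same determinant, see (9).

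Section 2 fixes the setting. Section 3 states the theorem and derives it from a cost estimate. This estimate is proved in Section 4 for kinematic systems and in Section 5 for dynamic extensions. Section 6 concludes.

*Notation:* $|\cdot|$ is the maximum norm, $Dh$ is the Jacobian of $h$, and smooth means $C^\infty$. For vector fields $X,Y$, we write $e^{tX}$ for the local flow, $\mathcal L_Xh=Dh\,X$ for the Lie derivative, and $[X,Y]=DY\,X-DX\,Y$ for the Lie bracket. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

## 2 Problem Formulation

### 2.1 Kinematic Systems and Dynamic Extension

We consider the kinematic system

$$\dot q=\sum_{j=1}^m g_j(q)v_j=G(q)v,\qquad q\in\mathbb R^n,\ v\in\mathbb R^m, \tag{1}$$

with setpoint $p\in\mathbb R^n$, either alone or together with the dynamic extension

$$\dot v=M^{-1}(q)B(q)u,\qquad u\in\mathbb R^m. \tag{2}$$

Both cases are written as $\dot x=f(x,u)$ with equilibrium $\bar x$. For (1) alone, $x=q$, $u=v$, and $\bar x=p$. For (1)–(2), $x=(q,v)$ and $\bar x=(p,0)$.

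The *brackets of length one* are $g_1,\dots,g_m$. The *brackets of length $k+1$* are the fields $[g_j,X]$, where $X$ is a bracket of length $k$. Let $\Delta^k(p)$ be the span of the values at $p$ of all brackets of length at most $k$.

**Assumption 1.** The fields $g_j$ are smooth near $p$, and $\Delta^k(p)=\mathbb R^n$ for some $k$. If (2) is present, the square matrix $M^{-1}B$ is smooth near $p$ and invertible at $p$.

This is weaker than [1, Assumption 1], which also requires analyticity, $g_j(p)\ne0$, and locally constant dimensions of the $\Delta^k$.

### 2.2 Weights, Privileged Coordinates, and Stage Cost

The *nonholonomic weights* are $w_i=\min\{k:\dim\Delta^k(p)\ge i\}$ for $i=1,\dots,n$. The *nonholonomic derivatives of order $k$* of a function $h$ are the functions $\mathcal L_{g_{j_1}}\cdots\mathcal L_{g_{j_k}}h$, with $h$ itself for $k=0$. A smooth chart $z=(z_1,\dots,z_n)$ around $p$ is *privileged* if, for each $i$, the lowest order of a nonholonomic derivative of $z_i$ that is nonzero at $p$ equals $w_i$. In particular, $z(p)=0$. We fix any such chart and set

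$$\|q\|_p=\max_i|z_i(q)|^{1/w_i}.$$

The input set $\mathbb U\subset\mathbb R^m$ is compact and contains the origin in its interior. Fix arbitrary positive numbers $d,Q_i,R_j,\bar R_j$. For $x$ near $\bar x$, the stage cost is

$$\ell(x,u)=\sum_{i=1}^nQ_i|z_i(q)|^{d/w_i}+\sum_{j=1}^mR_j|v_j|^d+\sum_{j=1}^m\bar R_j|u_j|^d, \tag{3}$$

where the last sum is omitted for (1) alone. We keep the standing assumption of [1, Sec. 2.3] that $\ell$ is continuous and that, for some $\alpha_1,\alpha_2\in\mathcal K_\infty$ and all $x$,

$$\alpha_1(|x-\bar x|)\le\ell^\star(x):=\min_{u\in\mathbb U}\ell(x,u)\le\alpha_2(|x-\bar x|). \tag{4}$$

### 2.3 Model Predictive Control

A pair $(x(\cdot),u(\cdot))$ is *admissible* if $u$ is measurable with values in $\mathbb U$ and $x$ is an absolutely continuous solution of $\dot x=f(x,u)$. The value function is

$$V_T(\hat x)=\inf\Big\{\int_0^T\ell(x(t),u(t))\,dt:\ (x,u)\text{ admissible on }[0,T],\ x(0)=\hat x\Big\}. \tag{5}$$

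In [1], admissibility also includes uniqueness of the solution. This makes no difference here. Only pairs of small cost will matter, and by Lemma 2 they stay in a ball on which $f$ is smooth.

Given a sampling time $\delta\in(0,T)$, the MPC closed loop solves (5) at each time $k\delta$, $k\in\mathbb N_0$, with $\hat x=x(k\delta)$, and follows an optimal pair for $\delta$ time units. As in [1, Sec. 2.3], this definition presupposes that minimizers exist. Any choice among them is allowed, and Remark 1 dispenses with their existence.

**Definition 1.** The point $\bar x$ is *locally asymptotically stable* for the MPC closed loop if there are $\beta\in\mathcal{KL}$ and $\varrho>0$ such that every closed-loop trajectory with $|x(0)-\bar x|<\varrho$ satisfies $|x(t)-\bar x|\le\beta(|x(0)-\bar x|,t)$ for all $t\ge0$.

## 3 Stabilizing Model Predictive Control

### 3.1 Main Result

The following statement contains Theorems 1 and 2 of [1].

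**Theorem 1.** *Consider system (1), with or without the extension (2), in the setting of Section 2 and under Assumption 1. There is $\gamma\ge1$ such that, for every sampling time $\delta>0$ and every horizon*

$$T\ge\delta+\gamma+\gamma^2/\delta, \tag{6}$$

*the point $\bar x$ is locally asymptotically stable for the MPC closed loop. The radius $\varrho$ can be chosen independently of $\delta$ and $T$.*

The geometry of the system enters only through the following estimate, which is called cost controllability in [4].

**Proposition 1.** *Under the assumptions of Theorem 1, there are $c>0$ and $\gamma\ge1$ such that*

$$V_T(\hat x)\le\gamma\,\ell^\star(\hat x)\qquad\text{for all }T\ge0\text{ and all }\hat x\text{ with }\ell^\star(\hat x)\le c. \tag{7}$$

*Proof.* The proof is given in Section 4.3 for (1) and in Section 5 for (1)–(2). ∎

### 3.2 From Cost Controllability to Stability

We first show that the value function contracts from one sampling instant to the next.

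**Lemma 1.** *Let (6) and (7) hold, and put $\sigma=\delta/(\gamma+\delta)$. If $V_T(\hat x)\le\gamma c$ and $(x,u)$ is optimal in (5), then $V_T(x(\delta))\le(1-\sigma^2)V_T(\hat x)$.*

*Proof.* Let $\lambda(t)=\ell(x(t),u(t))$ and $W(t)=\int_t^T\lambda$. We claim that $W(t)\le\gamma\lambda(t)$ for all $t$. If $\lambda(t)\le c$, this follows from (7), because $W(t)=V_{T-t}(x(t))$ by optimality. Otherwise, $W(t)\le W(0)\le\gamma c<\gamma\lambda(t)$.

Since $W$ is nonincreasing, integrating the claim over $[0,\delta]$ gives $\delta W(\delta)\le\gamma(W(0)-W(\delta))$, that is,

$$W(\delta)\le(1-\sigma)V_T(\hat x).$$

Next, choose $\tau\in[\delta,T]$ at which $\lambda$ does not exceed its mean over $[\delta,T]$. Condition (6) says that $T-\delta\ge\gamma/\sigma$, so $\lambda(\tau)\le\sigma W(\delta)/\gamma\le c$. Following $(x,u)$ on $[\delta,\tau]$ and applying (7) at $x(\tau)$, we obtain

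$$V_T(x(\delta))\le W(\delta)+V_{T+\delta-\tau}(x(\tau))\le W(\delta)+\gamma\lambda(\tau)\le(1+\sigma)W(\delta).$$

The two displayed inequalities give the assertion. ∎

The next lemma controls the state, including between sampling instants.

**Lemma 2.** *There are $r_0>0$ and $\eta\in\mathcal K_\infty$ such that every admissible pair on $[0,T]$, $T\ge1$, with cost $J<\eta(r_0)$ satisfies $\eta(|x(t)-\bar x|)\le J$ for all $t\in[0,T]$.*

*Proof.* Choose $r_0$ such that $f$ is smooth for $|x-\bar x|\le r_0$, and let $L\ge r_0$ bound $|f(x,u)|$ for these $x$ and all $u\in\mathbb U$. Define $\eta(r)=\frac r{2L}\alpha_1(r/2)$.

Fix $t$ and put $r=\min\{|x(t)-\bar x|,r_0\}$. Either $|x-\bar x|\ge r/2$ on all of $[0,T]$, or the trajectory crosses the shell $r/2\le|x-\bar x|\le r$ at speed at most $L$. In both cases it spends at least the time $r/(2L)$ at distance at least $r/2$ from $\bar x$. Hence $\eta(r)\le J$ by (4). As $J<\eta(r_0)$, we have $r<r_0$, and so $r=|x(t)-\bar x|$. ∎

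*Proof of Theorem 1.* Take $c$ and $\gamma$ from Proposition 1, and decrease $c$ so that $2\gamma c<\eta(r_0)$. Consider a closed-loop trajectory with $r:=|x(0)-\bar x|<\varrho:=\alpha_2^{-1}(c)$. By (4), (7), and induction with Lemma 1,

$$V_T(x(k\delta))\le(1-\sigma^2)^k\gamma\alpha_2(r)\le\gamma c\qquad\text{for all }k\in\mathbb N_0.$$

On $[k\delta,(k+1)\delta]$, the closed loop follows a pair of cost $V_T(x(k\delta))$. Since $T\ge1$ by (6), Lemma 2 yields

$$|x(t)-\bar x|\le\eta^{-1}\big((1-\sigma^2)^{t/\delta-1}\gamma\alpha_2(r)\big)\qquad\text{for all }t\ge0.$$

The right-hand side is a $\mathcal{KL}$-function of $(r,t)$. ∎

**Remark 1 (Inexact optimization).** The theorem remains true if the controller uses any pair of cost at most $(1+\theta)V$, where $V=V_T(\hat x)$ and $\theta=\sigma^2/4$. Such a pair exists whenever $V\le\gamma c$. This is clear for $V>0$. For $V=0$, Lemma 2 gives $\hat x=\bar x$, and $u=0$ is optimal.

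In the proof of Lemma 1, we now have $W(t)\le V_{T-t}(x(t))+\theta V$ and $W(0)\le V+\theta V$. The same two cases give $W(t)\le\gamma\lambda(t)+\theta V$, and integration gives $W(\delta)\le(1-\sigma+\theta)V\le V$. The choice of $\tau$ is unchanged, so the contraction factor becomes $(1+\sigma)(1-\sigma+\theta)\le1-\sigma^2/2$. Finally, Lemma 2 applies with $J\le2V$.

## 4 Kinematic Systems: Cost Controllability

For $a=(a_1,\dots,a_N)\in(\mathbb R^m)^N$ near zero, let

$$E_N(a)=e^{Ga_N}\circ\dots\circ e^{Ga_1}(p).$$

This is the point reached from $p$ by applying each constant velocity $a_k$ for one unit of time. It depends smoothly on $a$. We show that velocities of size $\varepsilon$ lead to points with $\|q\|_p=O(\varepsilon)$, and conversely that every point with $\|q\|_p=\varepsilon$ is reached by velocities of size $O(\varepsilon)$.

### 4.1 Size of the Reached Points

**Lemma 3.** *For each fixed $N$, we have $\|E_N(a)\|_p=O(|a|)$ as $a\to0$.*

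*Proof.* Fix $a$. Applying the rule $\partial_t\,h(e^{tX}q)=(\mathcal L_Xh)(e^{tX}q)$ to $t_N,\dots,t_1$ in turn gives

$$\partial_{t_1}^{k_1}\cdots\partial_{t_N}^{k_N}\,z_i\big(E_N(t_1a_1,\dots,t_Na_N)\big)\Big|_{t_1=\dots=t_N=0}=\big(\mathcal L_{Ga_1}^{k_1}\cdots\mathcal L_{Ga_N}^{k_N}z_i\big)(p).$$

The right-hand side is a linear combination of nonholonomic derivatives of order $k_1+\dots+k_N$ at $p$. It therefore vanishes if this order is less than $w_i$. Thus the Taylor polynomial of $z_i\circ E_N$ of degree $w_i-1$ at the origin vanishes on every line through the origin, and so it is zero. By Taylor's theorem, $z_i(E_N(a))=O(|a|^{w_i})$. ∎

### 4.2 Construction of the Maneuver

We use the following consequence of Taylor's formula twice. If $h(\varepsilon,y)$ is smooth and $h(\varepsilon,y)=O(|\varepsilon|^k)$ for each $y$, where $k\ge1$, then

$$\varepsilon^{-k}h(\varepsilon,y)=\int_0^1\frac{(1-\tau)^{k-1}}{(k-1)!}\,(\partial_\varepsilon^kh)(\tau\varepsilon,y)\,d\tau \tag{8}$$

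extends smoothly to $\varepsilon=0$.

**Lemma 4.** *For every bracket $X$ of length $k$, there is a fixed finite composition $\Phi_{\varepsilon,s}$ of maps of the forms $e^{\pm\varepsilon g_j}$ and $e^{\pm\varepsilon sg_j}$ such that, for $(\varepsilon,q)$ near $(0,p)$,*

$$\Phi_{\varepsilon,0}(q)=q,\qquad\partial_s\Phi_{\varepsilon,s}(q)\big|_{s=0}=\varepsilon^kH_\varepsilon(q),$$

*where $H_\varepsilon(q)$ is smooth in $(\varepsilon,q)$ and $H_0=X$.*

*Proof.* For $X=g_j$, take $\Phi_{\varepsilon,s}=e^{\varepsilon sg_j}$. Given $\Phi$ and $H$ for a bracket $X$ of length $k$, we assign to $[g_j,X]$ the composition

$$e^{-\varepsilon g_j}\circ\Phi_{\varepsilon,s}\circ e^{\varepsilon g_j}\circ\Phi_{\varepsilon,-s}.$$

It is the identity at $s=0$. By the chain rule, its $s$-derivative there equals $\varepsilon^k$ times

$$\big(De^{-\varepsilon g_j}\,H_\varepsilon\big)\circ e^{\varepsilon g_j}-H_\varepsilon=\varepsilon\,(DH_\varepsilon\,g_j-Dg_j\,H_\varepsilon)+O(\varepsilon^2)=\varepsilon\,[g_j,X]+O(\varepsilon^2).$$

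By (8), this expression is $\varepsilon$ times a smooth function of $(\varepsilon,q)$ that equals $[g_j,X]$ at $\varepsilon=0$. ∎

The next lemma is the central step.

**Lemma 5.** *There are $N\in\mathbb N$ and $C>0$ such that every $q$ near $p$ can be written as $q=E_N(a)$ with $|a|\le C\|q\|_p$.*

*Proof.* By extending a basis of $\Delta^1(p)$ successively to $\Delta^2(p),\Delta^3(p),\dots$, we find brackets $X_1,\dots,X_n$ of lengths $w_1,\dots,w_n$ whose values at $p$ form a basis of $\mathbb R^n$. Let $\Phi^i$ and $H^i$ be given by Lemma 4 for $X_i$. For $s\in\mathbb R^n$, put

$$\Psi(\varepsilon,s)=\Phi^n_{\varepsilon,s_n}\circ\dots\circ\Phi^1_{\varepsilon,s_1}(p).$$

Then $\Psi(\varepsilon,s)=E_N(\varepsilon b(s))$ for a fixed $N$, where each entry of $b(s)$ is $0$, $\pm1$, or some $\pm s_i$. Let $\Lambda_\varepsilon=\operatorname{diag}(\varepsilon^{w_1},\dots,\varepsilon^{w_n})$. By Lemma 3 and (8), the map

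$$F(\varepsilon,s)=\Lambda_\varepsilon^{-1}z(\Psi(\varepsilon,s))$$

extends smoothly to a neighborhood of $(0,0)$. Lemma 4 gives $F(\varepsilon,0)=0$ and $\partial_{s_i}\Psi(\varepsilon,0)=\varepsilon^{w_i}H^i_\varepsilon(p)$. Hence, for $\varepsilon\ne0$,

$$\partial_sF(\varepsilon,0)=\Lambda_\varepsilon^{-1}A(\varepsilon)\Lambda_\varepsilon,\qquad A(\varepsilon):=Dz(p)\,\big[H^1_\varepsilon(p)\ \cdots\ H^n_\varepsilon(p)\big]. \tag{9}$$

The factors $\Lambda_\varepsilon^{-1}$ and $\Lambda_\varepsilon$ cancel in the determinant. Letting $\varepsilon\to0$, we get

$$\det\partial_sF(0,0)=\det A(0)=\det Dz(p)\,\det\big[X_1(p)\ \cdots\ X_n(p)\big]\ne0.$$

The inverse function theorem therefore applies to $(\varepsilon,s)\mapsto(\varepsilon,F(\varepsilon,s))$ at the origin. It yields $\kappa\in(0,1]$ such that $F(\varepsilon,s)=y$ has a solution with $|s|\le1$ whenever $|\varepsilon|\le\kappa$ and $|y|\le\kappa$.

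Now let $0<\|q\|_p\le\kappa^2$, and choose $\varepsilon=\|q\|_p/\kappa$ and $y=\Lambda_\varepsilon^{-1}z(q)$. Then $\varepsilon\le\kappa$ and $|y_i|\le\kappa^{w_i}\le\kappa$. The corresponding solution $s$ satisfies $z(\Psi(\varepsilon,s))=z(q)$. Thus $q=E_N(a)$ with $a=\varepsilon b(s)$ and $|a|\le\|q\|_p/\kappa$. For $q=p$, take $a=0$. ∎

**Example 1.** For the differential-drive robot, $g_1=(\cos q_3,\sin q_3,0)^\top$ and $g_2=(0,0,1)^\top$. At $p=0$, the weights are $(1,1,2)$ and $z=(q_1,q_3,q_2)$ is privileged. The brackets $g_1,g_2,[g_2,g_1]$ give a parking maneuver with $N=6$ arcs, for which

$$F(\varepsilon,s)=\begin{bmatrix}s_1+s_3\big(\cos(\varepsilon s_2+\varepsilon)-\cos(\varepsilon s_2)\big)\\ s_2\\ s_3\big(\sin(\varepsilon s_2+\varepsilon)-\sin(\varepsilon s_2)\big)/\varepsilon\end{bmatrix},\qquad F(0,s)=s.$$

### 4.3 Cost of the Maneuver

By (4), a small value of $c$ confines $\hat x$ to any prescribed neighborhood of $\bar x$. For both system classes, it therefore suffices to prove the inequality in (7) for $\hat x$ near $\bar x$. The constants in the $O$-terms below are independent of $\hat x$ and $t$.

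*Proof of Proposition 1 for system (1).* Let $\hat q$ be near $p$ and put $\varepsilon=\|\hat q\|_p$. By Lemma 5, $\hat q=E_N(a)$ with $|a|=O(\varepsilon)$. We traverse these $N$ arcs backwards, stopping at each corner.

The polynomial $\varphi(t)=1-3t^2+2t^3$ decreases from $1$ to $0$ on $[0,1]$, and $\dot\varphi(0)=\dot\varphi(1)=0$. For $k=N,\dots,1$ in turn, we spend one unit of time on

$$q(t)=E_k\big(a_1,\dots,a_{k-1},\varphi(t)a_k\big),\qquad v(t)=\dot\varphi(t)a_k,\qquad t\in[0,1]. \tag{10}$$

Each piece solves (1), and together they lead from $\hat q$ to $p$. Afterwards we remain at $p$ with zero input and zero cost. By Lemma 3, on every piece,

$$\|q(t)\|_p+|v(t)|+|\dot v(t)|=O(\varepsilon). \tag{11}$$

For small $\varepsilon$, the input thus lies in $\mathbb U$, and (3) gives $\ell=O(\varepsilon^d)$ along the maneuver. Its duration $N$ is fixed, so $V_T(\hat q)=O(\varepsilon^d)$ uniformly in $T$. Since $\ell^\star(\hat q)\ge\varepsilon^d\min_iQ_i$, this proves (7). ∎

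## 5 Dynamic Extension: Cost Controllability

Each piece of (10) starts and ends at rest, so the extended system can follow the same maneuver. It remains to remove the initial velocity.

*Proof of Proposition 1 for system (1)–(2).* Let $\hat x=(\hat q,\hat v)$ be near $\bar x$ and put $\varepsilon=\max\{\|\hat q\|_p,|\hat v|\}$. Again, $\hat q=E_N(a)$ with $|a|=O(\varepsilon)$. The polynomial $\psi(t)=t(1-t)^2$ satisfies $\psi(0)=\psi(1)=\dot\psi(1)=0$ and $\dot\psi(0)=1$. Hence the arc

$$q(t)=E_{N+1}\big(a,\psi(t)\hat v\big),\qquad v(t)=\dot\psi(t)\hat v,\qquad t\in[0,1],$$

solves (1) and leads from $(\hat q,\hat v)$ to $(\hat q,0)$. We continue with (10) and then rest at $(p,0)$.

The resulting velocity is continuous and piecewise smooth, and (11) holds on all $N+1$ pieces by Lemma 3. The matrix $M^{-1}B$ has a bounded inverse near $p$, so (2) is satisfied by the input

$$u(t)=\big(M^{-1}(q(t))B(q(t))\big)^{-1}\dot v(t)=O(\varepsilon).$$

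For small $\varepsilon$, this input lies in $\mathbb U$, and (3) gives $V_T(\hat x)=O(\varepsilon^d)$ uniformly in $T$. Since $\ell^\star(\hat x)\ge\varepsilon^d\min_{i,j}\{Q_i,R_j\}$, this proves (7). ∎

**Remark 2.** Theorem 1 remains true if a smooth term $h(q,v)$ with $h(q,0)=0$ is added to the right-hand side of (2), as for Coriolis forces or viscous damping. One replaces $\dot v$ in the formula for $u$ by $\dot v-h(q,v)$, which is still $O(\varepsilon)$. Nothing else in the proof changes.

## 6 Conclusions

The stability theorems of [1] follow from one geometric fact: a configuration with small $\|q\|_p=\varepsilon$ is joined to the setpoint by a fixed number of arcs of size $O(\varepsilon)$. The exponents in (3) make the cost of this maneuver $O(\varepsilon^d)$, which is the order of the initial stage cost. The geometric fact itself follows from the similarity relation (9) and the inverse function theorem. Since no approximating system is involved, one maneuver serves both system classes, and smoothness together with the rank condition at the setpoint replaces analyticity and regularity. The result is local, as in [1], and we have not estimated the constant $\gamma$ in the horizon bound (6).
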